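\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\bar{\mathbf{z}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Distributed Nonconvex Optimization Over Reshuffled Digraphs With Step-Sizes Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

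\begin{abstract}
SONATA is a gradient-tracking method for nonconvex constrained optimization over time-varying digraphs. Its known guarantees for a constant step-size require that step-size to be exponentially small in the number of agents $I$. We ask how the step-size must scale on the network where the method was first tested, a changing cycle with one extra random link per agent. When the cycle is redrawn uniformly in each slot, it \emph{need not depend on $I$ at all}. The same holds for any sequence of strongly connected digraphs of bounded degree whose vertices are relabeled at random in each slot. With high probability, and up to constants independent of $I$, unmodified SONATA attains the rates of the centralized proximal gradient method: $O(1/T)$ on nonconvex problems, for $T$ up to any fixed power of $I$, and a linear rate on strongly convex ones. Slowly diminishing step-sizes remove the restriction on $T$. These guarantees hold even though the smallest push-sum weight tends to zero and individual agents overshoot by factors unbounded in $I$. Freezing the graph, deleting the cycle, or sending the extra links to a hub each makes the error grow to $\exp(c\ln^2 I)$, unless the step-size is polynomially small.
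\end{abstract}

\section{Introduction}
Many estimation and learning tasks are carried out by a group of agents, each of which holds part of the data and talks to only a few others. A standard model for such tasks is
\begin{equation}\label{eq:P}
\min_{\x\in\K}\ U(\x)\triangleq\sum_{i=1}^I f_i(\x)+G(\x),
\end{equation}
where the smooth, possibly nonconvex cost $f_i$ is private to agent $i$, while the convex function $G$ and the convex set $\K\subseteq\mathbb R^m$ are shared. Sun, Scutari, and Palomar \cite{SSP} proposed SONATA for solving \eqref{eq:P} over time-varying digraphs. It combines convex surrogates and gradient tracking \cite{NEXT} with push-sum weights $\phi_i$ \cite{KDG}, which make up for the lack of doubly stochastic matrices. All the experiments in \cite{SSP} use one network model: in each slot, an agent transmits along a time-varying cycle and along one more, randomly chosen, link. We call this the \emph{test network}. The law of the cycle is left open in \cite{SSP}; we draw it uniformly and afresh in each slot.

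Our question is the following: \emph{how small must the step-size be on this network as $I$ grows?} The difficulty is that agent $i$ divides its gradient increments by $\phi_i$. The test network is unbalanced, and its smallest weight tends to zero with $I$. At any fixed step-size, a large network therefore contains agents whose local updates are unstable.

Existing analyses of push-sum optimization over time-varying digraphs rest on a uniform lower bound for the weights. This is the case for subgradient-push \cite{NO}, Push-DIGing \cite{NOS}, and the sublinear and linear rates of SONATA \cite{SS,SSD}. On the test network, the bound in \cite[Prop.~1]{SS} is $3^{-2(I-1)}$, and the certified step-sizes and rates are exponentially poor. The sharper results in \cite{Liang} concern static digraphs, and depend on the ratio of the largest to the smallest stationary weight. On random digraphs, rates are known for push-sum \emph{averaging} \cite{KDG,RGLT,GG,GK}, where the division by $\phi_i$ is not fed back into the dynamics. An $O(1/\sqrt T)$ rate is also known for a modified subgradient-push method on convex problems \cite{RGL}. Sparse random topologies with a consensus rate independent of $I$ were designed for decentralized learning in \cite{Song}, but they are doubly stochastic, so that $\phi_i\equiv1$. We know of no step-size guarantee independent of $I$ for push-sum gradient tracking whose weights are not bounded away from zero.

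This paper gives such a guarantee. It covers a class of \emph{reshuffled} networks that includes the test network, and it allows nonconvex costs, constraints, nonsmooth regularizers, and general surrogates. We also show that none of our three assumptions on the network can be dropped. The proof borrows three ideas: the mean-square contraction of \cite{KDG}, the layered induction used for balanced allocations \cite{ABKU}, and the use of the Moreau envelope as a Lyapunov function \cite{DD}. The new step is to replace the smallest weight, throughout the analysis, by an \emph{average} of negative powers of the weights, and to prove that this average is bounded independently of $I$.

Section \ref{sec:main} describes the setting and states the convergence results, which are proved in Section \ref{sec:proof}. Section \ref{sec:cases} treats the test network and three variants on which the results fail. Section \ref{sec:conc} concludes.

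\section{Algorithmic Setting}\label{sec:main}
Throughout, $I\ge3$, and $\av{a_i}\triangleq\frac1I\sum_i a_i$ denotes an average over the agents. We set $\bar f\triangleq\av{f_i}$ and $\bar U\triangleq U/I$.

\smallskip\noindent\textbf{Assumption A (Problem setup).} The set $\K$ is nonempty, closed, and convex. Each $f_i$ is $C^1$ near $\K$, and $\nabla f_i$ is $L$-Lipschitz on $\K$. The function $G:\mathbb R^m\to\mathbb R$ is convex, and $\bar U^\star\triangleq\inf_{\K}\bar U>-\infty$.

\smallskip\noindent\textbf{On the network topology.} In slot $n$, agent $j$ sends a fraction $a_{ij}[n]$ of its variables to agent $i$. Let $\A[n]\triangleq(a_{ij}[n])$, and let $r_i[n]\triangleq\sum_j a_{ij}[n]$ be its row sums.

\smallskip\noindent\textbf{Assumption B (Reshuffled network).} There are constants $\kappa\in(0,1/2]$ and $\nu\ge1$ such that:
\begin{itemize}
\item[\textbf{(B1)}] The matrices $\A[n]$ are independent, and the law of each is invariant under relabeling the agents.
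\item[\textbf{(B2)}] Each $\A[n]$ is column stochastic, and its digraph is strongly connected. Its diagonal entries and its other nonzero entries are at least $\kappa$.
\item[\textbf{(B3)}] For each $n$, with probability at least $1-\nu e^{-\ln^2I}$, we have $\av{r_i[n]^2}\le\nu$ and $\max_i r_i[n]\le\nu\ln^2 I$.
\end{itemize}

For example, take \emph{any} sequence of strongly connected digraphs with in- and out-degrees at most $d$. In each slot, assign the agents to the vertices uniformly at random, and let each agent split its variables equally between itself and its out-neighbors. Then Assumption B holds with $\kappa=1/(d+1)$ and $\nu=d+1$. The test network has unbounded in-degrees, and is checked in Section \ref{sec:test}.

\smallskip\noindent\textbf{Assumption C (On the surrogates).} There is $\chi\ge1$ such that, for all $\x\in\K$: the function $\widetilde f_i(\cdot\,;\x)$ is differentiable and $(IL/\chi)$-strongly convex on $\K$; $\nabla\widetilde f_i(\x;\x)=\nabla f_i(\x)$; and $\nabla\widetilde f_i(\x;\cdot)$ is $\chi IL$-Lipschitz on $\K$.

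\smallskip These are the conditions of \cite{SSP}, scaled to match the curvature of $\sum_i f_i$. The linearization of $f_i$ at $\x$ plus $\frac{IL}{2}\|\cdot-\x\|^2$ satisfies them with $\chi=2$.

SONATA starts from given points $\x_i[0]\in\K$, with $\phi_i[0]=1$ and $\y_i[0]=\nabla f_i(\x_i[0])$. We often drop the index $n$ and mark slot $n+1$ by a superscript $+$. With step-size $\alpha=\alpha[n]\in(0,1]$, the updates of \cite[Algorithm~1]{SSP} are
\begin{subequations}\label{eq:alg}
\begin{align}
\widetilde\x_i&=\operatorname*{argmin}_{\x\in\K}\ \widetilde f_i(\x;\x_i)+\big(I\y_i-\nabla f_i(\x_i)\big)^T(\x-\x_i)+G(\x),\qquad \bd_i\triangleq\widetilde\x_i-\x_i,\label{eq:sub}\\
\phi_i^+&=\textstyle\sum_j a_{ij}\phi_j,\qquad \phi_i^+\x_i^+=\sum_j a_{ij}\phi_j(\x_j+\alpha\bd_j),\\
\phi_i^+\y_i^+&=\textstyle\sum_j a_{ij}\phi_j\y_j+\nabla f_i(\x_i^+)-\nabla f_i(\x_i).
\end{align}
\end{subequations}
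All the $\x_i$ remain in $\K$. With $\z\triangleq\av{\phi_i\x_i}$, column stochasticity gives
\begin{equation}\label{eq:inv}
\av{\phi_i}=1,\qquad \av{\phi_i\y_i}=\av{\nabla f_i(\x_i)},\qquad \z^+=\z+\alpha\av{\phi_i\bd_i}.
\end{equation}

\subsection{The argument at a glance}
The analysis is organized around the quantity
\[
R[n]\triangleq\av{\phi_i[n]^2+\phi_i[n]^{-4}}.
\]

\noindent\textbf{Step 1: Separating errors from weights.} Errors may be concentrated on the agents with the smallest weights. However, wherever the error of agent $j$ goes next, it is mixed with the weight of some \emph{other} agent, and that agent is uniformly distributed. The expected amplification of the error is therefore $O(R)$, however small $\phi_j$ is.

\noindent\textbf{Step 2: Counting small weights.} A weight is very small only if two weights were small one slot earlier. The fraction of agents below a threshold is thus squared each time the threshold is multiplied by $\kappa$. This doubly exponential decay keeps $R$ bounded.

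\subsection{SONATA over reshuffled digraphs}
We measure stationarity, consensus, and tracking by
\[
J\triangleq L\|\z-\mathbf T(\z)\|,\qquad D\triangleq\av{\|\x_i-\z\|^2},\qquad Y\triangleq\av{\|\y_i-\nabla\bar f(\z)\|^2},
\]
where $\mathbf T(\z)$ minimizes $\nabla\bar f(\z)^T\x+G(\x)/I+\frac L2\|\x-\z\|^2$ over $\K$. Thus $J$ vanishes exactly when $\z$ is stationary for \eqref{eq:P}, and $J=\|\nabla\bar f(\z)\|$ if $G=0$ and $\K=\mathbb R^m$. Define
\[
M[n]\triangleq J[n]^2+L^2D[n]+Y[n],\qquad \Delta\triangleq L\big(\bar U(\z[0])-\bar U^\star\big)+L^2D[0]+Y[0].
\]
In Sections \ref{sec:main} and \ref{sec:proof}, $c$ and $C$ denote positive constants that depend \emph{only} on $(\kappa,\nu,\chi)$ and may change from line to line. Dependence on a further parameter $q$ is written $C_q$.

\begin{theorem}\label{th:nc}
Let Assumptions A--C hold, and fix an integer $p\ge1$. There is $\bar\alpha>0$, depending only on $(\kappa,\nu,\chi,p)$, with the following property. For every deterministic nonincreasing sequence $\alpha[n]\in(0,\bar\alpha]$, every $T\in\mathbb N\cup\{\infty\}$, and every $\delta\in(0,1)$,
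\[
\Prob\Big(\sum_{n<T}\alpha[n]M[n]\le\frac{C\Delta}{\delta}\Big)\ \ge\ 1-\delta-\sum_{n<T}\Big(\frac{\alpha[n]}{I}\Big)^{p}.
\]
\end{theorem}

\begin{theorem}\label{th:sc}
The constant $\bar\alpha$ in Theorem \ref{th:nc} can be chosen so that the following also holds. Let $\bar U$ be $\mu$-strongly convex on $\K$, with minimizer $\x^\star$. Let $\alpha[n]\equiv\alpha\le\bar\alpha$, and suppose that $(\alpha/I)^p\le\mu/L\le1$. Then, with probability at least $1-\delta-(\alpha/I)^p$,
\[
\av{\|\x_i[n]-\x^\star\|^2}\le\frac{C\Delta}{\alpha\mu L\delta}\,\exp\Big(-c\,\alpha\frac{\mu}{L}\,n\Big)\qquad\text{for all }n\ge0.
\]
\end{theorem}

\subsection{Discussion on Theorems \ref{th:nc} and \ref{th:sc}}
\noindent\textbf{On constant step-sizes.} With $\alpha[n]\equiv\bar\alpha$, Theorem \ref{th:nc} gives $\min_{n<T}M[n]=O(\Delta/(\delta T))$ with probability at least $1-\delta-TI^{-p}$. Theorem \ref{th:sc} gives $O(L/\mu)$ iterations per digit of accuracy whenever $L/\mu\le I^p$; the individual $f_i$ need not be convex. These are the rates of the centralized proximal gradient method, although each agent sends fewer than $1/\kappa$ messages per iteration. The results also apply to Push-DIGing, which is a special case of \eqref{eq:alg} \cite[Sec.~III]{SSP}.

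\noindent\textbf{On diminishing step-sizes.} Let $\alpha[n]=\bar\alpha(n+1)^{-\beta}$ with any $\beta\in(0,1]$, and take $p\ge2/\beta$. With probability at least $1-\delta-2I^{-p}$, we then have $\min_{n<T}M[n]=O(\Delta/(\delta T^{1-\beta}))$ for \emph{all} $T$ at once.

\begin{remark}[On the scope of the results]\emph{For nonconvex problems and a constant step-size, Theorem \ref{th:nc} is informative only for $T<(I/\alpha)^p$; we do not claim convergence beyond that horizon. The constants are not optimized. The bounds concern averages over the agents, and Theorem \ref{th:neg}(2) shows that they fail for the worst agent.}
\end{remark}

\section{Convergence Analysis}\label{sec:proof}
Dividing $f_i$, $\widetilde f_i$, and $G$ by $L$ does not change the iterates $\x_i[n]$, so we take $L=1$.

\subsection{Preliminaries: one reshuffled slot}
Let $\F_n$ be generated by $\A[0],\dots,\A[n-1]$, and let $\E_n\triangleq\E[\,\cdot\mid\F_n]$. By B1, we may generate $\A[n]$ in two stages. First draw a matrix $\A^\circ$ with the same law, whose indices we call \emph{positions}. Then place the agents on the positions by an independent uniform permutation. By B2, every position $l$ has a position $l^-\ne l$ with $a^\circ_{ll^-}\ge\kappa$; fix one. Since the columns sum to one, each position occurs in at most $1/\kappa$ of the $I$ pairs $(l,l^-)$.

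Each entry $a^\circ_{ll^-}$ lies in $[\kappa,1-\kappa]$, so
\begin{equation}\label{eq:frob}
\frac1I\sum_{i,j}a_{ij}^2=1-\frac1I\sum_{i,j}a_{ij}(1-a_{ij})\le\rho\triangleq1-\kappa^2 .
\end{equation}
Since $r_i\le I$, B3 gives $\E\av{r_i^2}\le C$ and $\E\av{r_i^k}\le C_k\ln^{2k}I$ for every $k$.

We will use Azuma's inequality in the following form (see \cite{McD}). Suppose that $\psi$ depends only on the positions of $s$ specified agents, and changes by at most $a$ when any two agents trade positions. Revealing those $s$ positions one at a time gives
\begin{equation}\label{eq:az}
\Prob(\psi-\E\psi>t)\le\exp\big(-t^2/(2sa^2)\big),\qquad t>0.
\end{equation}

\begin{lemma}\label{lem:slot}
Let $\bv_1,\dots,\bv_I$ be $\F_n$-measurable vectors, and write $(\A\bv)_i\triangleq\sum_ja_{ij}\bv_j$. Then
\begin{align}
\E_n\big[\av{\|(\A\bv)_i\|^2}\,\big|\,\A^\circ\big]&\le\rho\av{\|\bv_i\|^2}+2\av{r_i^2}\|\av{\bv_i}\|^2,\label{eq:contr}\\
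\E_n\av{\|(\A\bv)_i\|^2(\phi_i^+)^{-k}}&\le CR\av{\|\bv_i\|^2},\qquad k=2,4,\label{eq:dec}\\
\E_n(\phi_j^+)^{-2}&\le CR\qquad\text{for every agent }j.\label{eq:dec2}
\end{align}
\end{lemma}
\begin{proof}
Average $\A^T\A$ over the permutation. The result has equal diagonal entries $\lambda\le\rho$, by \eqref{eq:frob}. It has equal off-diagonal entries $\lambda'\in[0,\av{r_i^2}/(I-1)]$, because all the entries sum to $\sum_ir_i^2$. The left side of \eqref{eq:contr} equals $(\lambda-\lambda')\av{\|\bv_i\|^2}+\lambda'I\|\av{\bv_i}\|^2$, which proves \eqref{eq:contr}.

Next, fix an agent $j$, and condition on $\A^\circ$ and on the position $l$ of $j$. Every row of $\A^\circ$ has an entry of size at least $\kappa$ outside column $l$: the entry in column $l^-$ for row $l$, and the diagonal entry for the other rows. The agent at the corresponding position is uniform among the $I-1$ agents other than $j$. Hence the new weight $\phi^+$ at any given position satisfies
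\[
\E_n\big[(\phi^+)^{-k}\mid\A^\circ,l\big]\le2\kappa^{-k}\av{\phi_i^{-k}}\le CR,\qquad k=2,4.
\]
Taking the position $l$ proves \eqref{eq:dec2}. Since $l$ is uniform, we also get
\[
\E_n\sum_ia_{ij}r_i(\phi_i^+)^{-k}\le CR\,\E\av{r_i^2}\le CR.
\]
Together with $\|(\A\bv)_i\|^2\le r_i\sum_ja_{ij}\|\bv_j\|^2$, this proves \eqref{eq:dec}.
\end{proof}

\subsection{The push-sum weights}
Two bounds hold surely. The diagonal entries give $\phi_i[n]\ge\kappa^n$. Also, in every slot some agent has weight at least one, and it reaches all the others within $I-1$ slots. Consequently
\begin{equation}\label{eq:sure}
\phi_i[n]\ge\kappa^{I},\qquad R[n]\le I+\kappa^{-4I}.
\end{equation}

\begin{proposition}\label{prop:R}
For every integer $q\ge1$ there is $C_q$ such that, for all $n$ and all $t\ge C_q$,
\[
\Prob\big(R[n]>t\ \big|\ \F_{\max\{n-I,0\}}\big)\le(tI)^{-q}.
\]
\end{proposition}
\begin{proof}
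All probabilities and expectations are conditional on $\F_{n_0}$, where $n_0\triangleq\max\{n-I,0\}$. Steps 1--4 prove that, for every $q$,
\begin{equation}\label{eq:Rconst}
\Prob(R[n]>C_q)\le I^{-q}.
\end{equation}
By \eqref{eq:sure}, we may assume there that $I$ is large in terms of $(\kappa,\nu,q)$. Call an event \emph{overwhelming} if it fails with probability $O(I^{-k})$ for every fixed $k$. Put $\ell\triangleq\lceil\ln^2I\rceil$. All ranges of slots are restricted to nonnegative indices.

\emph{Step 1: the largest weight.} Let $m_k\triangleq\av{\phi_i^k}$, so that $m_1=1$ and $1\le m_k\le I^{k-1}$. For $k\ge2$, expand $(\phi_i^+)^k$ and average over the permutation. By \eqref{eq:frob}, the terms involving a single position contribute at most $\rho m_k$ to $\E_n m_k^+$. A product of weights at $s\ge2$ distinct positions, with multiplicities $k_1,\dots,k_s$, has mean at most $C_km_{k_1}\cdots m_{k_s}$. This is at most $C_km_{k-1}$: under the probability vector $(\phi_i/I)_i$, the number $m_{k_j}$ is the moment of $\phi$ of order $k_j-1$, and these orders sum to at most $k-2$. Thus, in every slot,
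\[
\E m_k^+\le\rho\,\E m_k+C_k(\ln I)^{2k}\,\E m_{k-1}.
\]
We have $\rho^\ell I^{k-1}\le1$ for large $I$. Induction on $k$ gives $\E m_k[\tau]\le(\ln I)^{C_k}$ for $\tau\ge n_0+k\ell$, and for all $\tau$ if $n_0=0$. By Markov's inequality, the event that $\max_i\phi_i[\tau]\le I^{1/10}$ for all $\tau\in[n-2\ell,n]$ is overwhelming.

\emph{Step 2: the second moment.} Suppose that $\max_i\phi_i\le I^{1/10}$ and that $\A^\circ$ obeys the bounds in B3. A swap of two agents changes the new weights, indexed by position, by at most $2I^{1/10}$ in $\ell_1$-norm. Each new weight is at most $\nu I^{1/10}\ln^2I$. So the swap changes $m_2^+$ by at most $4\nu I^{-4/5}\ln^2I\le I^{-3/4}$. By \eqref{eq:az} and \eqref{eq:contr},
\[
m_2^+\le\rho m_2+2\nu+1
\]
except with probability $e^{-\sqrt I/2}$. Iterate this from $m_2\le I$, or from $m_2[0]=1$. Overwhelmingly,
\begin{equation}\label{eq:m2}
m_2[\tau]\le\nu_1\triangleq1+\frac{2\nu+1}{1-\rho}\qquad\text{for all }\tau\in[n-\ell,n].
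\end{equation}
The agents with $\phi_i\ge1/2$ carry at least half of the total weight. By the Cauchy--Schwarz inequality and \eqref{eq:m2}, they form a fraction at least $\gamma\triangleq1/(4\nu_1)$ of all agents.

\emph{Step 3: the small weights.} Let $S_k[\tau]\triangleq\{i:\phi_i[\tau]<\kappa^k/2\}$ and $\beta_k[\tau]\triangleq|S_k[\tau]|/I$. The agent at position $l$ belongs to $S_{k+1}[\tau+1]$ only if the agents at both $l$ and $l^-$ belong to $S_k[\tau]$. The fraction of such positions has conditional mean at most $\beta_k[\tau]^2$, and a swap changes it by at most $2/(\kappa I)$. By \eqref{eq:az}, overwhelmingly,
\[
\beta_{k+1}[\tau+1]\le\beta_k[\tau]^2+I^{-1/3}.
\]
Let $k_0\triangleq\lceil\log_2(\gamma^{-1}\ln I)\rceil$. Start from $\beta_0\le1-\gamma$, and use that squaring is $2$-Lipschitz on $[0,1]$. Overwhelmingly, for all $k\le k_0$ and $\tau\in[n-\ell/2,n]$,
\begin{equation}\label{eq:beta}
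\beta_k[\tau]\le(1-\gamma)^{2^k}+2^kI^{-1/3}\le e^{-\gamma2^k}+I^{-1/4}.
\end{equation}
(If $\tau<k$, then $S_k[\tau]$ is empty.) In particular, $\beta_{k_0}[\tau]\le2I^{-1/4}$.

\emph{Step 4: the smallest weight.} Let $j\triangleq4q+8$. We claim that $\min_i\phi_i[n]\ge\kappa^{k_0+j}/2$ except with probability $O(I^{-q-1})$. This is clear if $n<j$. Otherwise, by B2, each row of $\A[n-1]\cdots\A[n-j]$ has at least $j$ nonzero entries, all of size at least $\kappa^j$. So the claim can fail only if the support of some row lies in $S_{k_0}[n-j]$. The product is independent of $\F_{n-j}$, and its law is invariant under relabeling. Given $\F_{n-j}$, the failure probability is therefore at most $I\beta_{k_0}[n-j]^j$. Overwhelmingly, this is at most $2^jI^{-q-1}$.

On the events obtained so far,
\[
\av{\phi_i[n]^{-4}}\le16+16\sum_{k<k_0}\kappa^{-4(k+1)}\beta_k[n]+16\kappa^{-4(k_0+j)}\beta_{k_0}[n]\le C .
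\]
Here we used \eqref{eq:beta}, the convergence of $\sum_k\kappa^{-4k}e^{-\gamma2^k}$, and $\kappa^{-4k_0}\le(\ln I)^C$. Together with \eqref{eq:m2}, this proves \eqref{eq:Rconst}.

\emph{Step 5: the far tail.} Now let $I\ge3$ be arbitrary. We bound $\Prob(\min_i\phi_i[n]<\kappa^k)$, which vanishes unless $k<\min\{n,I\}$. Pick an agent of weight at least one in slot $n-k$, and follow the set $H$ of agents that it has reached. If $H$ contains every agent after $k$ slots, then $\min_i\phi_i[n]\ge\kappa^k$.

Let $s\triangleq\min\{|H|,I-|H|\}$. In the next slot, $H$ gains an agent for each pair $(l,l^-)$ such that the agent at $l^-$ is in $H$ and the agent at $l$ is not. The number of these pairs has mean $|H|(I-|H|)/(I-1)\ge s/2$. It depends on the positions of only $s$ agents, so by \eqref{eq:az} it is below $s/4$ with probability at most $e^{-\kappa^2s/128}$. Moreover, if $s\ge1$, strong connectivity guarantees at least one new agent.

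Hence, for every $\theta\in(0,1)$, there is $c_\theta>0$ such that $H$ gains at least $c_\theta s$ agents with conditional probability at least $1-\theta$. After $C_\theta\ln I$ such gains, $H$ contains every agent. A union bound over the slots without such a gain yields
\[
\Prob\big(\min_i\phi_i[n]<\kappa^k\big)\le2^k\theta^{\,k-C_\theta\ln I}.
\]
Taking $\theta=\kappa^{8q}/4$ and summing over $k$ gives $\E R[n]^{2q}\le I^{b}$, for an integer $b$ depending only on $(\kappa,q)$. So $\Prob(R[n]>t)\le I^bt^{-2q}$. For $t\ge C_{b+2q}$, this probability is also at most $I^{-b-2q}$, by \eqref{eq:Rconst}. The geometric mean of the two bounds is $(tI)^{-q}$.
\end{proof}

\subsection{Descent and error dynamics}
Let $\Gamma\triangleq26\chi^3$, and define the Moreau envelope
\[
\Psi(\z)\triangleq\min_{\x\in\K}\ \bar U(\x)-\bar U^\star+\tfrac\Gamma2\|\x-\z\|^2 .
\]
This problem is strongly convex. Let $\w$ be its solution and $g\triangleq\|\w-\z\|$, so that $\Psi(\z)\ge g^2$. We also need the weighted errors
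\[
\bu_i\triangleq\phi_i(\x_i-\z),\qquad \bs_i\triangleq\phi_i\big(\y_i-\nabla\bar f(\z)\big),\qquad D_\phi\triangleq\av{\|\bu_i\|^2},\qquad Y_\phi\triangleq\av{\|\bs_i\|^2}.
\]

\begin{lemma}\label{lem:desc}
Let $t_i\triangleq g+\|\x_i-\z\|+\|\y_i-\nabla\bar f(\z)\|$. Then $\|\bd_i\|\le Ct_i$ and $J\le Cg$. If $\alpha\le1/(2\chi)$, then
\[
\Psi(\z^+)\le\Psi(\z)-\alpha g^2+C\alpha(D_\phi+D+Y_\phi+Y).
\]
\end{lemma}
\begin{proof}
Let $\bxi_i\triangleq(\nabla\widetilde f_i(\widetilde\x_i;\x_i)-\nabla f_i(\x_i))/I$. Strong convexity gives $\bxi_i^T\bd_i\ge\|\bd_i\|^2/\chi$. Adding and subtracting $\nabla\widetilde f_i(\widetilde\x_i;\widetilde\x_i)=\nabla f_i(\widetilde\x_i)$ gives $\|\bxi_i\|\le2\chi\|\bd_i\|$. Both $\|\x_i-\w\|$ and $\|\nabla\bar f(\w)-\y_i\|$ are at most $t_i$. Therefore
\begin{equation}\label{eq:Xi}
\Xi_i\triangleq\big(\nabla\bar f(\w)-\y_i-\bxi_i\big)^T(\widetilde\x_i-\w)\le-\|\bd_i\|^2/\chi+3\chi t_i\|\bd_i\|+t_i^2 .
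\end{equation}
The optimality conditions for $\w$ and for $\widetilde\x_i$ give, respectively, the two inequalities in
\begin{equation}\label{eq:opt}
\Gamma(\z-\w)^T(\widetilde\x_i-\w)\le\nabla\bar f(\w)^T(\widetilde\x_i-\w)+\frac{G(\widetilde\x_i)-G(\w)}{I}\le\Xi_i .
\end{equation}
The left side is at least $-\Gamma t_i(\|\bd_i\|+t_i)$. With \eqref{eq:Xi}, this implies $\|\bd_i\|\le Ct_i$. The same argument, with $(\x_i,\y_i,\widetilde\x_i,\bxi_i)$ replaced by $(\z,\nabla\bar f(\z),\mathbf T(\z),\mathbf T(\z)-\z)$, gives $J\le Cg$.

To bound $\Psi(\z^+)$, use the point $\w'\triangleq(1-\alpha)\w+\alpha\av{\phi_i\widetilde\x_i}\in\K$. By \eqref{eq:inv}, $\|\w'-\z^+\|=(1-\alpha)g$. Smoothness of $\bar f$, Jensen's inequality, and \eqref{eq:Xi}--\eqref{eq:opt} yield
\[
\bar U(\w')-\bar U(\w)\le\alpha\av{\phi_i\big(\Xi_i+\alpha\|\bd_i\|^2+\alpha t_i^2\big)}\le6\chi^3\alpha\av{\phi_it_i^2}.
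\]
Since $2\phi_i\le1+\phi_i^2$, we have $\av{\phi_it_i^2}\le2g^2+2(D_\phi+D+Y_\phi+Y)$. The quadratic term in the definition of $\Psi$ decreases by at least $\frac\Gamma2\alpha g^2=13\chi^3\alpha g^2$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:err}
Let $Q\triangleq\alpha^2R^2(g^2+D_\phi+Y_\phi)$ and $\bar\rho\triangleq(1+\rho)/2$. Then
\begin{align*}
\E_nD_\phi^+&\le\bar\rho D_\phi+CQ, & \E_nD^+&\le CR(D_\phi+Q),\\
\E_nY_\phi^+&\le\bar\rho Y_\phi+CR(D_\phi+D+Q), & \E_nY^+&\le CR(D_\phi+D+Y_\phi+Q).
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:inv}, the point $\z^+$ is $\F_n$-measurable. Let $\zeta\triangleq\|\z^+-\z\|$. Lemma \ref{lem:desc} and $R\ge1$ give
\[
\zeta^2\le\alpha^2\av{\phi_i^2\|\bd_i\|^2}\le C\alpha^2(Rg^2+D_\phi+Y_\phi)\le CQ/R .
\]
From \eqref{eq:alg}, $\bu^+=\A\widetilde\bu$, where $\widetilde\bu_i\triangleq\bu_i+\alpha\phi_i\bd_i-\phi_i(\z^+-\z)$. These vectors are $\F_n$-measurable, have average zero, and satisfy $\av{\|\widetilde\bu_i-\bu_i\|^2}\le CQ$. The bound on $D_\phi^+$ follows from \eqref{eq:contr} and Young's inequality. Since $\x_i^+-\z^+=\bu_i^+/\phi_i^+$, inequality \eqref{eq:dec} gives
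\begin{equation}\label{eq:xplus}
\E_n\av{\big(1+(\phi_i^+)^{-2}\big)\|\x_i^+-\z^+\|^2}\le CR(D_\phi+Q),
\end{equation}
which contains the bound on $D^+$.

Similarly, $\bs^+=\A\bs+\bh$, where
\[
\bh_i\triangleq\nabla f_i(\x_i^+)-\nabla f_i(\x_i)-\phi_i^+\big(\nabla\bar f(\z^+)-\nabla\bar f(\z)\big).
\]
We have $\|\bh_i\|\le\|\x_i^+-\z^+\|+\|\x_i-\z\|+(1+\phi_i^+)\zeta$. Also, $\E_n\av{(\phi_i^+)^2}\le CR$ by \eqref{eq:contr}. Hence \eqref{eq:dec2} and \eqref{eq:xplus} give
\[
\E_n\av{\big(1+(\phi_i^+)^{-2}\big)\|\bh_i\|^2}\le CR(D_\phi+D+Q).
\]
By \eqref{eq:inv}, $\av{\bs_i}=\av{\nabla f_i(\x_i)-\nabla f_i(\z)}$, so $\|\av{\bs_i}\|^2\le D$. Applying \eqref{eq:contr} to $\bs$, with Young's inequality, bounds $Y_\phi^+$. Applying \eqref{eq:dec} to $\bs$ bounds $Y^+=\av{\|\bs_i^+\|^2(\phi_i^+)^{-2}}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:nc}}
Let $\eta\triangleq\alpha^{1/5}$, which is nonincreasing in $n$, and define
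\[
W\triangleq\eta D_\phi+\eta^2D+\eta^3Y_\phi+\eta^4Y,\qquad V\triangleq\Psi(\z)+W .
\]
Since $\phi_i[0]=1$, we have $V[0]\le2\Delta$. The powers of $\eta$ are chosen so that
\[
\alpha(D_\phi+D+Y_\phi+Y)\le\eta W,\qquad \eta^2D_\phi+\eta^3D+\eta^4Y_\phi\le\eta W,\qquad \eta RQ\le(\eta R)^3(\alpha g^2+W).
\]
Adding the bounds of Lemmas \ref{lem:desc} and \ref{lem:err} with these weights gives
\begin{equation}\label{eq:key}
\E_nV^+\le V-\big[1-\bar\rho-C\eta R-C(\eta R)^3\big](\alpha g^2+W).
\end{equation}
Choose $c_0>0$ so that the bracket is at least $(1-\bar\rho)/2$ whenever $\eta R\le c_0$. Call slot $n$ \emph{regular} if $\eta[n]R[n]\le c_0$; this event belongs to $\F_n$.

Fix an integer $q$. If $\bar\alpha$ is small enough, an irregular slot has $R>\alpha^{-1/10}\ge C_{10q}$. Proposition \ref{prop:R} then gives
\begin{equation}\label{eq:irr}
\Prob\big(\text{slot $n$ is irregular}\ \big|\ \F_{\max\{n-I,0\}}\big)\le(\alpha[n]/I)^q .
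\end{equation}
In a regular slot, \eqref{eq:key} and $J\le Cg$ give $\E_nV^+\le V-c\alpha M$. Let $n_1$ be the first irregular slot. Since $V\ge0$, summation gives $\E\sum_{n<n_1}\alpha[n]M[n]\le C\Delta$. Apply Markov's inequality, and bound $\Prob(n_1<T)$ by \eqref{eq:irr} with $q=p$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:sc}}
The vector $\Gamma(\z-\w)$ is a subgradient at $\w$ of $\bar U$ restricted to $\K$. Strong convexity gives $\bar U(\w)-\bar U^\star\le\Gamma^2g^2/(2\mu)$, and thus $V\le\Gamma^2(\alpha g^2+W)/(\alpha\mu)$. By \eqref{eq:key}, a regular slot satisfies $\E_nV^+\le e^{-2c_1\alpha\mu}V$, for a constant $c_1>0$. In any slot, \eqref{eq:sure}, \eqref{eq:key}, and $\alpha g^2+W\le V$ give $\E_nV^+\le e^{C_1I-2c_1\alpha\mu}V$, for a constant $C_1$.

Let $N[n]$ count the irregular slots before $n$. Then $V[n]\exp(2c_1\alpha\mu n-C_1IN[n])$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta$,
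\begin{equation}\label{eq:ville}
V[n]\le(2\Delta/\delta)\exp\big(-2c_1\alpha\mu n+C_1IN[n]\big)\qquad\text{for all }n.
\end{equation}

To bound $N[n]$, put $\varepsilon\triangleq(\alpha/I)^{p+2}$ and use \eqref{eq:irr} with $q=4p+8$, so that its right side is $\varepsilon^4$. Fix a residue class modulo $I$, and let $N_j$ count the irregular slots among its first $j$ members. Then $\varepsilon^{-2N_j}(1+\varepsilon^2)^{-j}$ is a supermartingale starting at one. Except with probability $\varepsilon$, it never exceeds $1/\varepsilon$. In that case $N_j\le j\varepsilon^2+1/2$, and so $N_j\le2j\varepsilon^2$, because $N_j$ is an integer.

Summing over the classes gives $N[n]\le2n\varepsilon^2$ for all $n$, except with probability $I\varepsilon\le(\alpha/I)^p$. The hypothesis $(\alpha/I)^p\le\mu$ implies $I\varepsilon^2\le\bar\alpha\,\alpha\mu$. For small $\bar\alpha$, \eqref{eq:ville} therefore yields $V[n]\le(2\Delta/\delta)e^{-c_1\alpha\mu n}$. Finally,
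\[
\av{\|\x_i-\x^\star\|^2}\le3\big(D+g^2+\|\w-\x^\star\|^2\big)\le3\Big(\frac1\alpha+1+\frac2\mu\Big)V\le\frac{12V}{\alpha\mu}.
\]
This completes the proof. \hfill$\square$

\section{The Test Network and Its Variants}\label{sec:cases}
\subsection{The test network}\label{sec:test}
In each slot, draw a uniform directed cycle through all the agents. Each agent independently adds an \emph{extra link} to an agent chosen uniformly among the $I-2$ other than itself and its successor. It assigns weight $1/3$ to itself and to each of its two out-neighbors. Then B1 and B2 hold with $\kappa=1/3$.

To check B3, write $r_i=(2+X_i)/3$, where $X_i$ counts the extra links into $i$. Given the cycle, $X_i$ is binomial with mean one. Thus $\E e^{2X_i}\le e^{e^2-1}$, and $\Prob(\max_iX_i>\ln^2I)=O(e^{-\ln^2I})$. The variable $\av{\min\{X_i,\ln^2I\}^2}$ has mean at most $2$, and moving one link changes it by at most $4(\ln^2I)/I$. By the bounded differences inequality \cite{McD}, it exceeds $3$ with probability at most $\exp(-I/(8\ln^4I))$. So B3 holds with an absolute constant $\nu$, and Theorems \ref{th:nc} and \ref{th:sc} apply.

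\subsection{On the role of Assumption B}
Each of the following variants violates just one of B1--B3.

\noindent\emph{$-$Frozen graph:} the test network is drawn once and used in every slot.

\noindent\emph{$-$No cycle:} in each slot, every agent keeps one half and sends one half along an extra link to a uniformly chosen other agent. This is uniform gossip as in \cite{KDG}.

\noindent\emph{$-$Hub:} the cycle is redrawn as before, but all the extra links of a slot point to one uniformly chosen agent. Weights are added when recipients coincide.

\begin{table}[h]
\centering
\caption{Variants of the test network}\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Network & Property that fails & Row sum $b$ without extra links & Exponent $\theta_0$\\ \hline
Frozen graph & independence (B1) & $2/3$ & $\ln(3/2)$\\ \hline
No cycle & strong connectivity (B2) & $1/2$ & $\ln2$\\ \hline
Hub & row-sum bounds (B3) & $2/3$ & $\log_2(3/2)$\\ \hline
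\end{tabular}
\end{table}

Consider the scalar problem with $f_i(x)=hx^2/2$, $h\in[1/2,1]$, $G=0$, and $\K=\mathbb R$. Start from $x_i[0]=1$, and use linearized surrogates with $L=1$, so that $d_i=-y_i$. Here $x^\star=0$, $\mu\ge1/2$, and $\Delta\le1/2$. Let $Z$ be the largest value of $|x_i[n]|$ over all agents and all $n\le\log_2I$.

\begin{theorem}\label{th:neg}
For each network below and each constant step-size $\alpha\in(0,1]$, there is a deterministic $h\in[1/2,1]$ such that the following hold with probability tending to one as $I\to\infty$.

\noindent(1) \emph{[variants]}: Fix $\theta<\theta_0$, with $\theta_0$ as in Table \ref{tab}. If $\alpha\ge I^{-\theta}$, then $Z\ge\exp(c_\theta\ln^2I)$, where $c_\theta>0$.

\noindent(2) \emph{[test network]}: If $\alpha$ is fixed, then $Z\ge\exp(c(\ln\ln I)^2)$, where $c>0$ is absolute. Moreover, some weight in these slots is $O((\ln I)^{-\log_2(3/2)})$.
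\end{theorem}

In case (1), the \emph{average} squared error reaches $Z^2/I$, so the conclusion of Theorem \ref{th:sc} fails by a superpolynomial factor. In case (2), Theorem \ref{th:sc} holds, but no bound independent of $I$ is possible for the worst agent.

\begin{proof}
For $t\ge1$, let the \emph{cell} $(j,t)$ stand for row $j$ of $\A[t-1]$. Fix a depth $k$. The \emph{cone} of agent $i$ consists of the cells $(j,t)$, $1\le t\le k$, from which $(i,k)$ is reached along self-loops and cycle edges. Call the cone \emph{dry} if none of its cells receives an extra link. Every cell of a dry cone has row sum $b$, where $b=2/3$ for the test network.

By induction on $t$, all agents in layer $t$ of a dry cone have weight $b^t$ and share the same values $x[t]$ and $y[t]$. By \eqref{eq:alg},
\[
x[t+1]=x[t]-\alpha y[t],\qquad y[t+1]=\big(1-\alpha hb^{-t-1}\big)y[t],\qquad y[0]=h .
\]
Write $\alpha h=b^s$, and choose $h\in\{1,\sqrt b\}$ so that $s$ is at distance at least $1/4$ from the integers. We have $|1-b^{s-t}|=b^{-\max\{t-s,0\}}(1-b^{|s-t|})$, and the product of the last factors over $t$ is bounded below by an absolute constant. So, if $k-1>s$,
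\begin{equation}\label{eq:blow}
|x_i[k]-x_i[k-1]|=\alpha h\prod_{t=1}^{k-1}|1-b^{s-t}|\ge c\,\alpha\,b^{-(k-1-s)^2/2}.
\end{equation}

It remains to find a deep dry cone. When the extra links are chosen independently, a given set of $a\le\ln I$ agents receives none of them in one draw with probability at least $e^{-(1+o(1))a}$. For two disjoint sets, these events are negatively correlated, because $1-u-v\le(1-u)(1-v)$ for each sender. Different draws are independent. By Chebyshev's inequality, it therefore suffices to find disjoint candidates such that the expected number of dry ones tends to infinity.

\emph{No cycle.} Take $k=\lfloor(1-\epsilon)\ln I\rfloor$ with $\epsilon>0$ fixed. The $I$ cones are disjoint and have $k$ cells each. The expected number of dry cones is at least $I^{\epsilon-o(1)}$.

\emph{Frozen graph.} Take the same $k$, and choose $\lfloor I/k\rfloor$ disjoint arcs of the cycle with $k$ agents each. If an arc receives no extra link, its last agent has a dry cone. The expected number of such arcs is at least $I^{\epsilon-o(1)}$.

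\emph{Hub.} Take $k=\lfloor\log_2I\rfloor$. The hub cell of layer $t$ lies in at most $2^{k-t}$ cones. Since $\sum_{t=1}^k2^{k-t}<I$, some cone is surely dry.

In these three cases, $s\le\theta\ln I/\ln(1/b)+1/2$. As $\theta<\theta_0$, a small enough $\epsilon$ gives $k-1-s\ge c_\theta\ln I$. Then \eqref{eq:blow} proves (1).

\emph{Test network.} Take $k=\lfloor\log_2\ln I\rfloor-1$, and condition on the cycles. A cone has fewer than $2^k\le\frac12\ln I$ cells, and a cell lies in fewer than $2^k$ cones. So there are at least $I/4^k$ disjoint cones, each dry with probability at least $I^{-1/2-o(1)}$. An agent with a dry cone has $\phi_i[k]=(2/3)^k$. Since $s$ is now fixed, \eqref{eq:blow} proves (2).
\end{proof}

\section{Conclusion}\label{sec:conc}
On reshuffled digraphs, including the test network of \cite{SSP} with a uniformly redrawn cycle, SONATA admits step-sizes and convergence rates that do not depend on the number of agents. Its average error is controlled by an average of negative powers of the push-sum weights, which stays bounded even though the smallest weight tends to zero. Time variation is essential: on the same random graph held fixed, the error grows superpolynomially unless the step-size is polynomially small. Two questions remain open. One is whether a constant step-size independent of $I$ gives convergence on nonconvex problems over an infinite horizon. The other is whether it suffices to redraw the extra links while the cycle stays fixed.

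\end{document}
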